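# UNIVERSALITY OF $\ell_1$ NORM MINIMIZATION OVER THE STIEFEL MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the $\ell_{2,1}$ regularizer, Xiao, Liu and Yuan built an exact penalty function for orthogonality constraints from a closed-form multiplier, and proposed extending it to general nonsmooth terms. We show that for the entrywise $\ell_1$ norm no continuous multiplier formula works. We then prove that the basic $\ell_1$ problem, sparse principal component analysis (PCA), is universal: up to signed permutations of the columns, its set of global minimizers can be homeomorphic to any nonempty compact semialgebraic set. Deciding its optimal value is complete for the existential theory of the reals, and its Kurdyka–Łojasiewicz exponent can be exponentially close to one. We also prove a universality theorem for the sign patterns of square orthogonal matrices. It shows that Fiedler's 1964 problem of recognizing these patterns is $\exists\mathbb R$-complete, and it disproves the conjecture of Đoković, Severini and Szöllősi on rational orthogonal matrices.

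**Keywords** Stiefel manifold, sparse PCA, exact penalty function, universality, sign pattern, existential theory of the reals

**Mathematics Subject Classification** 90C26, 90C60, 15B10, 15B35, 14P10

## 1. Introduction.

### 1.1. Problem Description.

We consider the problem

$$\min_{X\in\mathbb R^{n\times p}}\ f(X)+r(X)\quad\text{s.t.}\quad X^\top X=I_p, \tag{1.1}$$

where $f$ is smooth and $r(X)=\gamma\|X\|_1=\gamma\sum_{i,j}|X_{ij}|$ with $\gamma>0$. Its feasible region is the Stiefel manifold $\mathcal S_{n,p}$. Our results concern its best-known instance and the sets on which its regularizer is linear.

EXAMPLE 1.1. **Sparse PCA.** Given a covariance matrix $M$, sparse orthonormal loadings are computed from

$$\min_{X\in\mathcal S_{n,p}}\ \varphi(X):=-\tfrac12\operatorname{tr}(X^\top MX)+\gamma\|X\|_1 . \tag{1.2}$$

This model goes back to [12] and is a standard test problem of nonsmooth manifold optimization [4, 11]. After rescaling $M$, we take $\gamma=1$ throughout.

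EXAMPLE 1.2. **Orthogonal matrices with a prescribed pattern.** For $\Sigma\in\{-,0,+\}^{N\times N}$, the $\ell_1$ norm is linear on

$$\mathcal R(\Sigma):=\{Q\in\mathcal S_{N,N}:\operatorname{sign}Q=\Sigma\}.$$

To orthonormalize a sparse iterate while keeping its signs, one must find a point of such a set. Fiedler [9] asked for a characterization of the patterns for which it is nonempty.

### 1.2. Existing Results.

Xiao, Liu and Yuan [20] treat (1.1) with the row regularizer $r(X)=\sum_i\gamma_i\|X_{i\cdot}\|_2$. In that case the multiplier at a stationary point is a locally Lipschitz closed-form function $\Lambda(X)$. This gives the exact penalty model PenC,

$$\min_{X\in\mathcal M}\ h(X):=f(X)+r(X)-\tfrac12\langle\Lambda(X),X^\top X-I_p\rangle+\tfrac\beta4\|X^\top X-I_p\|_{\rm F}^2, \tag{1.3}$$

where $\mathcal M\supset\mathcal S_{n,p}$ is compact and convex. Their algorithm takes for $\mathcal M$ a ball with $\mathcal S_{n,p}$ in its interior. It ends with a polar decomposition, which preserves zero rows.

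Their formula does not apply to the $\ell_1$ norm [21], because the normal component of $\partial r$ is then multivalued [19, Proposition 5.2]. Existing approaches include proximal subproblems on tangent spaces [4, 21], composition of $r$ with a nonlinear map [10], and Newton steps on the intersection of the manifold with an identified support [3].

Less is known about the solutions of (1.2). Without the regularizer, the Łojasiewicz exponent is always $1/2$ [14]. With it, local rates are expressed through an unspecified Kurdyka–Łojasiewicz (KL) exponent [11]. NP-hardness was recently proved for the $\ell_1$-constrained model with one component [13] and for sparse PCA with overlapping supports [6].

For Fiedler's problem there are necessary conditions and sufficient conditions; see [2, 5]. Severini [17] studied the analogous question for zero patterns of unitary matrices. Đoković, Severini and Szöllősi [7] conjectured that every real orthogonal matrix has the zero pattern of a rational orthogonal matrix, and proved this for orders up to five.

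### 1.3. Motivation and Contributions.

The method of [20] rests on two facts about row sparsity: the multiplier is continuous, and orthonormalization respects the pattern. That paper closes by asking for an extension to general nonsmooth terms. We determine what becomes of both facts for the $\ell_1$ norm, and how irregular the solutions can be.

1. **PenC does not extend** (Theorem 2.4). Already for $n=4$ and $p=2$, every continuous multiplier formula fails on an open set of matrices $M$, for all $\beta$.

2. **Sparse PCA is universal** (Theorem 3.5, our main result). The solutions of any system of quadratic equations in a box are, up to the column symmetries, exactly the global minimizers of an instance of (1.2), whenever such solutions exist. Hence every compact semialgebraic topology occurs, (1.2) is $\exists\mathbb R$-complete, and its KL exponent can be $1-2^{-\Omega(p)}$.

3. **Orthogonal patterns are universal** (Theorem 4.2). Recognizing the sign or zero patterns of orthogonal matrices is $\exists\mathbb R$-complete. So is recognizing the zero patterns of unitary matrices, or the graphs that admit two distinct eigenvalues. The conjecture of [7] is false.

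We encode arithmetic by incidences of points and lines. This idea is von Staudt's, and it underlies the universality theorem of Mnëv [15] and Shor [18]. The difficulty here is that (1.2) has no constraints to carry such an encoding, and it charges every column the same cost. The main new step, Lemma 3.4, makes one covariance matrix and the unweighted $\ell_1$ norm impose different constraints on different columns exactly.

The instances of Theorem 3.5 are degenerate by design. They do not contradict the good behavior known under generic linear perturbations [8].

### 1.4. Notations.

The symbol $\|\cdot\|$ denotes the Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\operatorname{dist}_1$ the entrywise $\ell_1$ distance. For a square matrix, $A=A_{\rm d}+A_{\rm off}$ is the splitting into diagonal and off-diagonal parts. Inequalities between matrices are entrywise, and $J$ is an all-ones matrix. We stack blocks as $X=[\Xi;Y]$ with $\Xi\in\mathbb R^{p\times p}$, and put $X_0=[I_p;0]$. The group of $p\times p$ signed permutation matrices is $\mathcal T_p$.

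The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial equations. It contains NP. Deciding whether integer polynomials of degree at most two have a common root in the unit ball is $\exists\mathbb R$-complete [16]. Adding a variable $x_0$ with $x_0^2+\|x\|^2=1$ and translating, we see that the following problem is $\exists\mathbb R$-hard.

> **(Q)** Given integer polynomials $g=(g_1,\dots,g_\ell)$ of degree at most two, all of whose real common roots lie in $[1,3]^m$, decide whether there is such a root.

### 1.5. Organization.

Section 2 treats the penalty model. Section 3 proves the universality of sparse PCA, and Section 4 that of orthogonal patterns. Section 5 concludes.

## 2. Model Analyses.

### 2.1. Optimality Conditions.

DEFINITION 2.1. *A symmetric matrix $\Lambda$ is a multiplier at $X\in\mathcal S_{n,p}$ if $X\Lambda\in\nabla f(X)+\partial r(X)$. An interior point of $\mathcal M$ is a first-order stationary point of (1.3) if all lower directional derivatives of $h$ there are nonnegative.*

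Let $C$ be any symmetric matrix and put $M=2(\lambda I-C)$, which is positive definite for large $\lambda$. On the manifold, $\varphi=F-\lambda p$, where

$$F(X):=\operatorname{tr}(X^\top CX)+\|X\|_1 .$$

The multipliers for $\varphi$ and for $F$ differ by $2\lambda I$. We may therefore work with $F$. Note that $F(XT)=F(X)$ for $T\in\mathcal T_p$.

LEMMA 2.2. *Let $X=[\Xi;Y]\in\mathcal S_{n,p}$ satisfy $\|X\|_1-p+\frac12\|Y\|^2\le\epsilon\le\frac1{100}$. Then $\|XT-X_0\|^2\le2\epsilon$ for some $T\in\mathcal T_p$.*

*Proof.* Let $a_j$ be the largest modulus in column $j$, and let $\epsilon_j=\|X_{\cdot j}\|_1-1\ge0$. Since $1\le a_j\|X_{\cdot j}\|_1$, we have $1-a_j\le\epsilon_j$. Thus the squared distance from column $j$ to a signed coordinate vector is $2(1-a_j)\le2\epsilon_j$.

Each largest entry has modulus at least $0.99$. It lies in $\Xi$, because $\|Y\|^2\le0.02$. No two of them share a row, because rows have norm at most one. Summing over $j$ gives the claim. □

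### 2.2. Failure of Exactness.

For $n=4$, $p=2$ and $|\delta|\le0.4$, define $C_\delta$ by

$$\operatorname{tr}(X^\top C_\delta X)=K\|Y\|^2-\langle G_\delta\Xi,Y\rangle,\qquad K=10^4,\qquad G_\delta=\begin{pmatrix}1+\delta&1+\delta\\1-\delta&-(1-\delta)\end{pmatrix}.$$

LEMMA 2.3. *Let $\delta\ne0$ be small. Up to $\mathcal T_2$, every global minimizer for $C_\delta$ lies within $0.03$ of $X_0$. Such a minimizer is $X_0+O(\delta)$, and each multiplier at it satisfies $\Lambda_{12}=-\operatorname{sign}\delta+O(\delta)$.*

*Proof.* We have $\|G_\delta\|_2\le2$, and so $\langle G_\delta\Xi,Y\rangle\le\frac K2\|Y\|^2+\frac4K$. A global minimizer satisfies $F(X)\le F(X_0)=2$. Lemma 2.2 with $\epsilon=4/K$ gives the first claim.

Put $o=\|\Xi_{\rm off}\|_1\le0.05$ and $e=o^2+\|Y\|^2$. The columns are unit vectors, so $\sum_j(1-\Xi_{jj})\le e$. Hence $\|\Xi\|_1\ge2+o-e$ and $\|\Xi-I\|\le o+e$. Also $\langle G_\delta,Y\rangle\le\|Y\|_1+2|\delta|\|Y\|$. Therefore

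$$0\ge F(X)-2\ge o-e+K\|Y\|^2-2|\delta|\|Y\|-2(o+e)\|Y\|\ge\tfrac o2+\|Y\|^2-2|\delta|\|Y\|.$$

It follows that $Y=O(\delta)$ and $\Xi=I+O(\delta^2)$.

A multiplier satisfies

$$\Xi\Lambda=D_1-G_\delta^\top Y,\qquad Y(2KI-\Lambda)+D_2=G_\delta\Xi,\qquad [D_1;D_2]\in\partial\|X\|_1 .$$

The first equation gives $\Lambda=D_1+O(\delta)$, so $\|\Lambda\|_2\le3$. The second says that each row $y$ of $Y$ is the unique minimizer of the strictly convex function

$$\tfrac12y(2KI-\Lambda)y^\top+\|y\|_1-\langle a,y\rangle,$$

where $a$ is the corresponding row of $G_\delta\Xi$.

Let $\delta>0$. For the second row $\|a\|_\infty<1$, so $y=0$. For the first row, the vector

$$(a-(1,1))(2KI-\Lambda)^{-1}=\big(\delta(1,1)+O(\delta^2)\big)(2KI-\Lambda)^{-1}$$

is positive, so it is the minimizer. Thus $(Y^\top Y)_{12}>0$, and orthogonality forces $\Xi_{12}<0$ or $\Xi_{21}<0$. The corresponding entry of $D_1$ is $-1$, whence $\Lambda_{12}=-1+O(\delta)$.

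For $\delta<0$, the same argument shows that the first row vanishes and the second has signs $(+,-)$. This gives $\Lambda_{12}=1+O(\delta)$. □

THEOREM 2.4. *Let $\Lambda(M,X)$ be any continuous function with symmetric $2\times2$ values, and let $\mathcal M$ contain $\mathcal S_{4,2}$ in its interior. For all $M$ in a nonempty open set of positive definite matrices, some global minimizer of (1.2) is not a first-order stationary point of (1.3) for any $\beta$.*

*Proof.* By continuity of $\Lambda$, the sum of the last two terms of $h$ is differentiable at every feasible $X$, with gradient $-X\Lambda(M,X)$. So a feasible $X$ is stationary for (1.3) exactly when $\Lambda(M,X)$ is a multiplier at $X$.

Put $M_\delta=2(\lambda I-C_\delta)$ with $\lambda$ large and fixed. Choose the sign of $\delta$ so that $-\operatorname{sign}\delta\ne\Lambda(M_0,X_0)_{12}$, and fix $|\delta|$ small. By Lemma 2.3, $\Lambda(M_\delta,X)$ is not a multiplier at any global minimizer $X$ within $0.03$ of $X_0$.

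Suppose the conclusion failed along a sequence $M^j\to M_\delta$. A subsequence of global minimizers $X^j$ converges to a global minimizer for $M_\delta$. After multiplying by one element of $\mathcal T_2$, the limit lies within $0.03$ of $X_0$. The multiplier relation passes to the limit, since $\partial r$ has a closed graph. This is a contradiction. □

## 3. Universality of Sparse PCA.

Fix integer polynomials $g$ of degree at most two and rational vectors $0<\underline x\le\overline x$. Put

$$\mathcal V_+=\{x\in\mathbb R^m:x>0,\ g(x)=0\},\qquad \mathcal V=\mathcal V_+\cap[\underline x,\overline x]. \tag{3.1}$$

### 3.1. Encoding by Orthogonality.

A *configuration* is a $3\times q$ sign pattern without zero columns, together with a graph on its columns. A *weak realization* is a real matrix with the same zero pattern in which adjacent columns are orthogonal. It is a *realization* if it also has the prescribed signs.

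LEMMA 3.1. *From $g$ one can compute in polynomial time a configuration, with positive columns labelled $0,\dots,m$ among its columns, such that the cross-ratios*

$$\pi_a(A)=\frac{A_{2a}A_{10}}{A_{1a}A_{20}},\qquad a=1,\dots,m,$$

*have the following properties.*

1. *Every weak realization satisfies $g(\pi(A))=0$.*
2. *For $x\in\mathcal V_+$ there is exactly one realization $A(x)$ with $\pi(A(x))=x$ that is normalized, meaning that column $0$ is $(1,1,1)$ and the first nonzero entry of each column is $1$. It is continuous in $x$.*
3. *The set of realizations is homeomorphic to $\mathcal V_+\times\mathbb R^{q+2}$, with first coordinate $\pi$.*

*Proof.* Write each equation $g_i=0$ as an equality of two polynomials with nonnegative integer coefficients and positive constant terms. Evaluate both by additions and multiplications, starting from $z_0=1$ and $z_a=x_a$ $(1\le a\le m)$ and building the coefficients by doubling. Give each intermediate value its own variable.

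Replace each sum $z_c=z_a+z_b$ by the equations $z_{a'}z_c=z_a$, $z_{b'}z_c=z_b$ and $z_{a'}+z_{b'}=1$, which use two further variables. Write each equality $z_a=z_c$ as $z_az_0=z_c$. All equations now have one of the forms

$$z_az_b=z_c,\qquad z_a+z_b=1. \tag{3.2}$$

A solution with nonzero coordinates is determined by $x$ and satisfies $g(x)=0$. Every $x\in\mathcal V_+$ extends to a positive solution.

We now list the columns by their intended values, which fix their signs. Take $v_{ab}=(1,z_a,z_b)$ for the following pairs: every $(a,a)$, the pairs $(0,b)$ and $(a,c)$ of each product equation, and the pair $(a,b)$ of each sum equation. Column $a$ is $v_{aa}$. Take also $w=(1,1,0)$, $w'=(1,0,1)$ and $l=(1,-1,-1)$.

To *tie* two columns on $\{i,j\}$, where $i<j$, add a column adjacent to both, with signs $+,-$ in positions $i,j$ and zero elsewhere. This forces the ratio of entries $i$ and $j$ to agree in the two columns. We impose the following.

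- Tie $v_{aa}$ to $v_{00}$ on $\{2,3\}$ for $a\neq0$.
- For $a\ne b$, tie $v_{ab}$ to $v_{aa}$ on $\{1,2\}$ and to $v_{bb}$ on $\{1,3\}$.
- Tie $w$ to $v_{00}$ on $\{1,2\}$, and $w'$ to $v_{00}$ on $\{1,3\}$. Join $l$ to $w$ and $w'$.
- For each equation $z_az_b=z_c$, tie $v_{0b}$ to $v_{ac}$ on $\{2,3\}$.
- For each equation $z_a+z_b=1$, join $l$ to $v_{ab}$.

Take a weak realization and scale the first nonzero entry of each column to $1$. Write $v_{00}=(1,\alpha,\beta)$. The first three items give, for unique nonzero numbers $z_a$ with $z_0=1$,

$$v_{ab}=(1,\alpha z_a,\beta z_b),\quad w=(1,\alpha,0),\quad w'=(1,0,\beta),\quad l=(1,-1/\alpha,-1/\beta).$$

The last two items are then exactly (3.2), and $\pi_a=z_a$. The tying columns are determined by the others.

Conversely, these formulas give a realization whenever $z$ is a positive solution of (3.2) and $\alpha$, $\beta$ and the $q$ column scales are positive. All three claims follow. □

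LEMMA 3.2. *One can compute in polynomial time rational matrices $\underline U\le\overline U$ in $[-1,1]^{d\times q}$ and an integer $R_1$ with the following property. There is a continuous map $x\mapsto U(x)\in\mathcal S_{d,q}$, defined on a neighborhood $\mathcal N$ of $\mathcal V$ in $\mathcal V_+$, such that $U(x)_{2a}=x_a/R_1$ for $1\le a\le m$, and*

$$\mathcal S_{d,q}\cap[\underline U,\overline U]=U(\mathcal V),\qquad \operatorname{dist}_1(U(x),[\underline U,\overline U])=\operatorname{dist}_1(x,[\underline x,\overline x])/R_1 .$$

*Proof.* Each $z_a$ is a polynomial of degree at most two with nonnegative coefficients, or a quotient of two such polynomials. Each nonzero entry of $A(x)$ has the form $\pm z_a/z_b$. So we can compute an integer $\nu>\|\overline x\|_\infty$ of polynomial bit length such that all these entries have modulus in $(1/\nu,\nu)$ for $x\in\mathcal V$. Let $\mathcal N$ be the part of $\mathcal V_+$ where these strict bounds hold, and put $R_1=4q\nu^2$.

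For each nonadjacent pair $i<j$, append to $A(x)$ a row with $1$ in column $i$, the number $-\langle A_{\cdot i},A_{\cdot j}\rangle$ in column $j$, and zeros elsewhere. The columns are now orthogonal, with squared norms at most $3\nu^2+9q\nu^4<R_1^2$. Append the positive diagonal block that raises every column norm to $R_1$. The result is $R_1U(x)$.

We bound the entries of $R_1U$ as follows.

- Fix all structural zeros, the normalized entries of $A$, and the appended ones.
- Confine $A_{2a}$ to $[\underline x_a,\overline x_a]$ for $1\le a\le m$.
- Confine the other entries of $A$ to $\pm[1/\nu,\nu]$, according to their signs.
- Confine the appended inner products to $[-R_1,R_1]$, and the last diagonal to $[0,R_1]$.

For $x\in\mathcal N$, only the second item can be violated. This gives the distance formula.

Now let $U\in\mathcal S_{d,q}$ obey all the bounds. Adjacent columns have disjoint supports below the third row. So the top block of $R_1U$ is a normalized realization, and it equals $A(x)$ for some $x\in\mathcal V$. Orthonormality determines the remaining entries, so $U=U(x)$. □

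Next we turn bounds into sign conditions and give each column a twin. Put $p=2q$ and

$$\Pi=\frac12\begin{pmatrix}I_q&I_q\\I_q&I_q\end{pmatrix}.$$

For a matrix $S$ with entries $\pm1$, let $\sigma(Y)=\|Y\|_1-\langle S,Y\rangle\ge0$.

LEMMA 3.3. *From $\underline U,\overline U$ one can compute in polynomial time a rational orthogonal projector $P$ of some order $n'$, matrices $B\in\mathbb Q^{n'\times p}$ and $S\in\{\pm1\}^{n'\times p}$, an integer $R$, and an injective rational affine map $U\mapsto Z(U)$, such that*

$$PB=B,\qquad PS=S,\qquad\|B\|_2\le1,\qquad B^\top B\,\Pi=\Pi. \tag{3.3}$$

*Moreover, $\{Z\in\mathcal S_{n',p}:PZ=B\}=Z(\mathcal S_{d,q})$, and for $U\in\mathcal S_{d,q}$,*

$$\sigma(Z(U))=\tfrac2R\operatorname{dist}_1(U,[\underline U,\overline U]).$$

*Proof.* Let $\underline V=[\underline U,-\overline U]$ and $\overline V=[\overline U,-\underline U]$, and put

$$B_1=\tfrac12[-\underline V;\ \overline V+2J;\ \overline V;\ 2J-\underline V].$$

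Choose $R$ so that $R^2I-B_1^\top B_1-2(I-\Pi)$ is diagonally dominant with positive diagonal. This matrix is a nonnegative rational combination of matrices $vv^\top$ with $v\in\{e_i,\,e_i\pm e_j\}$. A nonnegative rational $a/b=ab/b^2$ is a sum of polynomially many rational squares, as the binary expansion of $ab$ shows. Hence the matrix equals $B_2^\top B_2$ for a rational $B_2$ computable in polynomial time.

Define

$$B=[B_1;B_2]/R,\qquad L=\tfrac12[I_d;I_d;-I_d;-I_d;0],\qquad P=I-LL^\top .$$

Let $S$ equal $1$ on the first $4d$ rows and agree in sign with $B_2$ on the others, taking $1$ where $B_2$ vanishes. Then $L^\top L=I$, $L^\top B=L^\top S=0$ and $B^\top B=I-2(I-\Pi)/R^2$. This proves (3.3).

The equation $PZ=B$ means that $Z=B+LV/R$ for some $V\in\mathbb R^{d\times p}$. Such a $Z$ has orthonormal columns exactly when $V^\top V=2(I-\Pi)$, that is, when $V=[U,-U]$ with $U\in\mathcal S_{d,q}$. This defines $Z(U)$. Its first $4d$ rows are

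$$\tfrac1{2R}\big[V-\underline V;\ V+\overline V+2J;\ \overline V-V;\ 2J-\underline V-V\big].$$

The second and fourth blocks are always nonnegative. A violation of size $v$ in an entry of $U$ produces two entries $-v/(2R)$, and so contributes $2v/R$ to $\sigma$. □

### 3.2. Equivalence.

Let $P,B,S$ satisfy (3.3), and put $n=p+n'$. With $u=10^{-7}n^{-2}$, set

$$s=\frac{2u}{1+u^2},\qquad t=\frac{1-u^2}{1+u^2},\qquad\theta=\frac st,\qquad K=10^6n^3,$$

so that $s^2+t^2=1$. Further set

$$H=\tfrac54I+\theta(B^\top S)_{\rm d},\qquad G=S+\tfrac{ts}2B\Pi,\qquad F_0=\tfrac38tp+\tfrac s2\langle S,B\rangle .$$

For $X=[\Xi;Y]$, write $E=PY-\theta B\Xi$, and define

$$\operatorname{tr}(X^\top CX)=K\|E\|^2-\tfrac1{2t}\langle H\Xi,\Xi\rangle-\tfrac1t\langle G\Xi,E\rangle. \tag{3.4}$$

All coefficient matrices act on the left, so the right-hand side applies one quadratic form to every column. Thus (3.4) defines a rational symmetric matrix $C$.

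The idea is that the $\ell_1$ norm gives each column one large entry, whose position tells $C$ which constraints to impose on that column. The objective is concave in the size of this entry, and the twin columns serve to pin that size.

LEMMA 3.4. *We have $F\ge F_0$ on $\mathcal S_{n,p}$. Equality holds exactly at the matrices $[tI;sZ]T$ with $T\in\mathcal T_p$, $Z\in\mathcal S_{n',p}$, $PZ=B$ and $\sigma(Z)=0$. Moreover,*

$$F([tI;sZ])=F_0+s\,\sigma(Z)\quad\text{whenever }Z\in\mathcal S_{n',p}\text{ and }PZ=B. \tag{3.5}$$

*Proof. Step 1: an identity.* Let $X\in\mathcal S_{n,p}$ have $\Xi_{\rm d}\ge0$. Put

$$\Delta=\Xi-tI,\qquad\Omega=PY-sB=\theta B\Delta+E,\qquad W=(I-P)Y .$$

The constraint $X^\top X=I$ reads

$$t(\Delta+\Delta^\top)+\Delta^\top\Delta+s(B^\top\Omega+\Omega^\top B)+\Omega^\top\Omega+W^\top W=s^2(I-B^\top B).$$

Multiplying on the right by $\Pi$ and using (3.3), we obtain

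$$\big[t(\Delta+\Delta^\top)+\Delta^\top\Delta+s(B^\top\Omega+\Omega^\top B)+\Omega^\top\Omega+W^\top W\big]\Pi=0. \tag{3.6}$$

Take the trace and multiply by $t/4$. Since $\langle B\Pi,\Omega\rangle=\theta\langle\Pi,\Delta\rangle+\langle B\Pi,E\rangle$ and $t+s\theta=1/t$, this gives

$$\tfrac12\langle\Pi,\Delta\rangle+\tfrac{ts}2\langle B\Pi,E\rangle+\tfrac t4\Theta=0,\qquad\Theta:=\|\Delta\Pi\|^2+\|\Omega\Pi\|^2+\|W\Pi\|^2. \tag{3.7}$$

Because $PS=S$, the two parts of $F$ are

$$\begin{aligned}
\|X\|_1&=tp+\operatorname{tr}\Delta+\|\Delta_{\rm off}\|_1+s\langle S,B\rangle+\theta\langle B^\top S,\Delta\rangle+\langle S,E\rangle+\sigma(Y),\\
\operatorname{tr}(X^\top CX)&=K\|E\|^2-\tfrac t2\operatorname{tr}H-\langle H,\Delta\rangle-\langle G,E\rangle-\tfrac1{2t}\langle H\Delta,\Delta\rangle-\tfrac1t\langle G\Delta,E\rangle .
\end{aligned}$$

Adding these two lines and (3.7), we get

$$\begin{aligned}F(X)-F_0={}&K\|E\|^2+\sigma(Y)+\|\Delta_{\rm off}\|_1+\langle O,\Delta\rangle+\tfrac t4\Theta\\&-\tfrac1{2t}\langle H\Delta,\Delta\rangle-\tfrac1t\langle G\Delta,E\rangle,\end{aligned} \tag{3.8}$$

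where $O=\frac12\Pi-\frac14I+\theta(B^\top S)_{\rm off}$. The entries of $B^\top S$ have modulus at most $\sqrt{n'}\le n$. So $O$ has zero diagonal and entries of modulus at most $1/2$.

For $X=[tI;sZ]$ with $PZ=B$, we have $\Delta=0$ and $E=0$. Then $\Theta=0$ by (3.7), and (3.8) gives (3.5).

*Step 2: localization.* The choice of constants gives

$$\|G\|_2\le n,\qquad\|H/(2t)\|_2\le\tfrac58+sn,\qquad F_0\le\tfrac38p+sn^2 .$$

For any feasible $X$, completing the square in $E$ shows that $K\|E\|^2-\frac1t\langle G\Xi,E\rangle\ge-n^3/K$. Since $\|\Xi\|^2=p-\|Y\|^2$, it follows that

$$F(X)-F_0\ge\|X\|_1-p+\tfrac58\|Y\|^2-2sn^2-n^3/K .$$

Suppose now that $F(X)\le F_0$. Lemma 2.2 applies with $\epsilon=3\cdot10^{-6}$. After multiplying by an element of $\mathcal T_p$, we have $\|X-X_0\|\le0.0025$. In particular Step 1 applies, and

$$\max\{\|\Delta\|,\ \|W\|,\ 2s+\|\Omega\|\}\le\eta:=0.003 .$$

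*Step 3: pinning the large entries.* Since $\Pi_{jj}=\frac12$, we have $\|2t\Delta_{\rm d}\Pi\|=\sqrt2\,t\|\Delta_{\rm d}\|\ge\|\Delta_{\rm d}\|$. Thus (3.6) yields

$$\|\Delta_{\rm d}\|\le2\|\Delta_{\rm off}\|+\eta\|\Delta\|+\eta\|\Omega\|+\eta\|W\Pi\| .$$

Using $\|\Omega\|\le\|\Delta\|+\|E\|$, we obtain

$$\|\Delta\|\le4\|\Delta_{\rm off}\|+2\eta\|E\|+2\eta\|W\Pi\|.$$

Square this and use $\|\Delta_{\rm off}\|^2\le\eta\|\Delta_{\rm off}\|_1$. Since $96\eta<\frac12$,

$$2\|\Delta\|^2\le\tfrac12\|\Delta_{\rm off}\|_1+\|E\|^2+\tfrac15\|W\Pi\|^2. \tag{3.9}$$

The two terms subtracted in (3.8) are at most $\frac34\|\Delta\|^2$ and $\frac14\|\Delta\|^2+2n^2\|E\|^2$, respectively. Combining (3.8) and (3.9), we get

$$\begin{aligned}0\ge F(X)-F_0&\ge(K-2n^2)\|E\|^2+\sigma(Y)+\tfrac12\|\Delta_{\rm off}\|_1+\tfrac15\|W\Pi\|^2-\|\Delta\|^2\\&\ge\|E\|^2+\|\Delta\|^2+\sigma(Y).\end{aligned}$$

Hence $\Xi=tI$, $PY=sB$, $\sigma(Y)=0$ and $F(X)=F_0$. The matrix $Z=Y/s$ has orthonormal columns, which completes the proof. □

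THEOREM 3.5. *From the data in (3.1) one can compute in polynomial time integers $n,p$, a rational positive definite matrix $M$, rationals $\varphi_0$ and $c>0$, and a rational affine map $\widehat\pi:\mathbb R^{n\times p}\to\mathbb R^m$ with the following properties. There is a continuous map $\iota$ from a neighborhood of $\mathcal V$ in $\mathcal V_+$ to $\mathcal S_{n,p}$, with $\widehat\pi(\iota(x))=x$, such that:*

1. *The sparse PCA objective satisfies $\varphi\ge\varphi_0$ on $\mathcal S_{n,p}$.*
2. *The map $(x,T)\mapsto\iota(x)T$ is a homeomorphism from $\mathcal V\times\mathcal T_p$ onto $\{X\in\mathcal S_{n,p}:\varphi(X)=\varphi_0\}$.*
3. *$\varphi(\iota(x))=\varphi_0+c\operatorname{dist}_1(x,[\underline x,\overline x])$.*

*Proof.* Apply Lemmas 3.2, 3.3 and 3.4 in turn. Take an integer $\lambda>\|C\|_1$, and put

$$M=2(\lambda I-C),\qquad\varphi_0=F_0-\lambda p,\qquad\iota(x)=[tI;\,sZ(U(x))],\qquad c=\frac{2s}{RR_1}.$$

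The map $\widehat\pi$ inverts the affine map $U\mapsto[tI;sZ(U)]$ and reads off $x_a=R_1U_{2a}$. The lemmas give items 1 and 3, and they identify the image in item 2. The map in item 2 is continuous on a compact set. It is injective, because the top block of $\iota(x)T$ is $tT$ and $\widehat\pi$ recovers $x$. Hence it is a homeomorphism. □

### 3.3. Topology, Complexity and Local Convergence.

COROLLARY 3.6. *For every nonempty compact semialgebraic set $\mathcal K$, there is a rational instance of (1.2) whose set of global minimizers is homeomorphic to $\mathcal K\times\mathcal T_p$.*

*Proof.* First let $\mathcal K$ be defined by nonstrict polynomial inequalities with rational coefficients. Introduce a variable for each monomial up to the largest degree, and one for the value of each polynomial. These variables are bounded on $\mathcal K$ and are determined by equations of degree at most two. The inequalities become bounds. After a translation, $\mathcal K$ is therefore homeomorphic to a set $\mathcal V$ of the form (3.1), and Theorem 3.5 applies.

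By the triangulation theorem, any compact semialgebraic set is homeomorphic to a finite simplicial complex. Such a complex is of the preceding kind: it is the part of a standard simplex on which the monomials of all nonfaces vanish. □

COROLLARY 3.7. *Given $p$, a rational positive definite $M$ and a rational $\varphi_0$, it is $\exists\mathbb R$-complete to decide whether the optimal value of (1.2) is at most $\varphi_0$.*

*Proof.* Membership is clear. For hardness, apply Theorem 3.5 to (Q) with the box $[1,3]^m$. □

We say that the KL inequality holds at a global minimizer $X^*$ with exponent $\vartheta\in[0,1)$ if, for some $\kappa>0$,

$$\operatorname{dist}\big(0,\mathcal P_{X}(\nabla f(X)+\partial r(X))\big)\ge\kappa\,(\varphi(X)-\varphi(X^*))^\vartheta$$

for all feasible nonoptimal $X$ near $X^*$. Here $\mathcal P_X$ is the projection onto the tangent space at $X$.

COROLLARY 3.8. *For every $k\ge2$ there is an instance of (1.2), with $p=O(k)$ and $n=k^{O(1)}$, whose global minimizer $X^*$ is unique up to $\mathcal T_p$ and has the following properties.*

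1. *Every KL exponent at $X^*$ is at least $1-2^{-k}$.*
2. *Consider any feasible method whose iterates satisfy $\|X^{i+1}-X^i\|^2\le\kappa'(\varphi(X^i)-\varphi(X^{i+1}))$ for a fixed $\kappa'$. As $\epsilon\to0$, there are starting points tending to $X^*$ from which it needs $\Omega(\epsilon^{-(2^k-2)})$ iterations to come within $\epsilon$ of the solution set.*

*Proof.* Use the equations $x_i-2=(x_{i-1}-2)^2$ for $i=1,\dots,k$, with $x_0,\dots,x_{k-1}\in[1,3]$ and $x_k\in[1,2]$. Then $\mathcal V=\{(2,\dots,2)\}$ and $q=O(k)$. Let $X_\delta$ be the image under $\iota$ of the root with $x_0=2+\delta$. By Theorem 3.5, there is $c'>0$ such that, for small $\delta>0$,

$$\varphi(X_\delta)-\varphi_0=c\,\delta^{2^k},\qquad\|X_\delta-X^*\|\ge c'\delta, \tag{3.10}$$

and $X^*$ is the nearest solution to $X_\delta$.

Suppose the KL inequality holds with exponent $\vartheta$, and fix $0<\mu<\kappa(1-\vartheta)$. Let $X'$ minimize $(\varphi-\varphi_0)^{1-\vartheta}+\mu\|\cdot-X_\delta\|$ over $\mathcal S_{n,p}$. Then $\mu\|X'-X_\delta\|\le(c\delta^{2^k})^{1-\vartheta}$, so $X'$ is near $X^*$. If $\varphi(X')>\varphi_0$, the first-order condition at $X'$ contradicts the KL inequality. So $X'=X^*$. Letting $\delta\to0$ in (3.10) gives $2^k(1-\vartheta)\le1$.

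For item 2, the Cauchy–Schwarz inequality shows that $j$ iterations from $X_\delta$ cover a distance of at most $(j\kappa'c\,\delta^{2^k})^{1/2}$. Take $\delta=2\epsilon/c'$. □

The descent condition in item 2 is satisfied by ManPG [4].

## 4. Orthonormalization with a Prescribed Pattern.

We turn to the second ingredient of [20], the post-process. We complete a configuration to a square orthogonal matrix whose remaining signs do not depend on the unknown realization. To do so, we shrink the configuration and insert it into a zero block of a fixed orthogonal matrix.

LEMMA 4.1. *From a configuration with $q\ge3$ columns and set of realizations $\mathcal A$, one can compute in polynomial time a sign pattern $\Sigma$ of order $N=3+q(q-1)$ with the following properties.*

1. *Its upper left $3\times q$ block is the given pattern, and its last column has no zero.*
2. *In every orthogonal or unitary matrix with the zero pattern of $\Sigma$, adjacent columns of that block are orthogonal.*
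3. *For some $\rho>0$ and $e\ge0$, an open subset of $\mathcal R(\Sigma)$ is homeomorphic to $\{A\in\mathcal A:\|A\|<\rho\}\times\mathbb R^e$, with that block as first coordinate.*

*Proof.* Let $Y_0$ have two rows for each pair $i<j$, vanishing outside columns $i$ and $j$. In these columns place $(q-1)^{-1/2}$ times

$$I_2\quad\text{if $i,j$ are adjacent},\qquad\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix}\quad\text{otherwise}.$$

Then $[0_{3\times q};Y_0]\in\mathcal S_{N,q}$, and each of its rows has norm less than one.

We complete this matrix by columns without zeros. Let $\mathcal W$ be the orthogonal complement of the columns chosen so far. Initially $P_{\mathcal W}e_r\ne0$ for every $r$. Choose the next column proportional to $P_{\mathcal W}v$, so that it has no zero entry and, if $\dim\mathcal W\ge2$, is parallel to no $P_{\mathcal W}e_r$. The second requirement preserves $P_{\mathcal W}e_r\neq0$ for the next step.

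These requirements exclude at most $2N$ proper subspaces of vectors $v$. Each contains fewer than $N$ of the points $(1,k,\dots,k^{N-1})$, so some positive integer $k\le2N^2$ works. Up to positive column scales, this is Gram–Schmidt orthogonalization of rational vectors of polynomial size. Hence the signs of the resulting $Q_0\in\mathcal S_{N,N}$ are computable in polynomial time.

Let $\Sigma$ be $\operatorname{sign}Q_0$ with its upper left zero block replaced by the given pattern. Item 1 holds. Item 2 holds because adjacent columns have disjoint supports below the third row.

For item 3, let $\mathcal Y$ be the space of matrices supported on the support of $Y_0$. The map $Y\mapsto Y^\top Y$ sends $\mathcal Y$ into the space of symmetric matrices that vanish on the edges, and it is a submersion at $Y_0$. Indeed, scaling column $j$ changes only the entry $(j,j)$. For a nonadjacent pair $i,j$, adding to column $j$ a multiple of the part of column $i$ in their two common rows changes, to first order, only the entries $(i,j)$ and $(j,i)$.

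The projection $\mathcal S_{N,N}\to\mathcal S_{N,q}$ onto the first $q$ columns is also a submersion. We can therefore make the following choices, in order.

- Take a neighborhood $\mathcal O\cong\mathcal O_1\times\mathbb R^{e_1}$ of $Q_0$, whose first coordinate is this projection, on which all nonzero entries of $Q_0$ keep their signs.
- Take a neighborhood $\mathcal Y'\cong\mathcal O_2\times\mathbb R^{e_2}$ of $Y_0$ in $\mathcal Y$, whose first coordinate is $Y^\top Y$, and $\rho>0$, such that every $[A;Y]\in\mathcal S_{N,q}$ with $\|A\|<\rho$ and $Y\in\mathcal Y'$ lies in $\mathcal O_1$.
- Decrease $\rho$ so that $I-A^\top A\in\mathcal O_2$ for all $A\in\mathcal A$ with $\|A\|<\rho$.

The matrices in $\mathcal R(\Sigma)\cap\mathcal O$ with $\|A\|<\rho$ and $Y\in\mathcal Y'$ form an open subset of $\mathcal R(\Sigma)$. They are parametrized freely by $A\in\mathcal A$ with $\|A\|<\rho$ and by a point of $\mathbb R^{e_1+e_2}$. □

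THEOREM 4.2. *From $g$ one can compute in polynomial time a square sign pattern $\Sigma$ and a map $\pi$, whose $m$ coordinates are cross-ratios of matrix entries, such that the following hold.*

1. *Every orthogonal $Q$ with the zero pattern of $\Sigma$ satisfies $g(\pi(Q))=0$.*
2. *$\pi$ maps $\mathcal R(\Sigma)$ onto $\mathcal V_+$.*
3. *For some $e$, an open subset of $\mathcal R(\Sigma)$ is homeomorphic to $\mathcal V_+\times\mathbb R^e$, with first coordinate $\pi$. In particular, $\mathcal V_+$ is homeomorphic to a retract of $\mathcal R(\Sigma)$.*

*Proof.* Apply Lemma 4.1 to the configuration of Lemma 3.1, and evaluate $\pi$ on the upper left block. This block is a weak realization, and it is a realization when $Q\in\mathcal R(\Sigma)$. This gives item 1 and $\pi(\mathcal R(\Sigma))\subset\mathcal V_+$.

The map $A\mapsto\rho A/(1+\|A\|)$ is a homeomorphism from $\mathcal A$ onto $\{A\in\mathcal A:\|A\|<\rho\}$, and it preserves $\pi$. So item 3, and with it surjectivity, follows from the third items of the two lemmas. □

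COROLLARY 4.3. *There is a real orthogonal matrix whose zero pattern is shared by no rational orthogonal matrix. Thus the conjecture of [7] is false.*

*Proof.* Take $g(x)=x^2-2$. Then $\mathcal R(\Sigma)\ne\emptyset$, and every orthogonal matrix with the zero pattern of $\Sigma$ has four entries whose cross-ratio is $\pm\sqrt2$. □

COROLLARY 4.4. *Each of the following is $\exists\mathbb R$-complete to recognize:*

1. *sign patterns of real orthogonal matrices;*
2. *zero patterns of real orthogonal matrices;*
3. *zero patterns of unitary matrices;*
4. *graphs that are the off-diagonal pattern of a real symmetric matrix with exactly two distinct eigenvalues.*

*Proof.* Membership is clear. In (Q), every real root is positive. So Theorem 4.2 proves hardness in items 1 and 2.

For item 3 we enlarge the configuration of Lemma 3.1. Using equations (3.2), add a variable equal to $2$, a variable $z_{\hat0}$ with $2+z_{\hat0}=1$, and variables $z_{\hat a}$ with $z_az_{\hat a}=z_{\hat0}$ for $1\le a\le m$. For $0\le a\le m$, add the columns $(1,z_a,0)$ and $(1,z_{\hat a},0)$. Tie them on $\{1,2\}$ to $v_{aa}$ and $v_{\hat a\hat a}$, respectively, and join them by an edge. Give all new columns, including the tying ones, the signs of their intended values. These signs are constant on $\mathcal V_+$.

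Since $z_az_{\hat a}=-1$, each $x\in\mathcal V_+$ still gives a realization. By Lemma 4.1 it gives an orthogonal, hence unitary, matrix. Conversely, take a unitary matrix with the resulting zero pattern. The decoding in Lemma 3.1 remains valid for the Hermitian product, with $l$ conjugated. It gives a complex solution of (3.2). The new edges give $|\alpha|^2\overline{z_a}=z_a$. The case $a=0$ shows that $|\alpha|=1$, so $x$ is a real root of $g$.

For item 4 we use an observation from [1]. The bipartite graph of $\Sigma$ is connected, since $\Sigma$ has a column without zeros and no zero column. Suppose a symmetric matrix with this graph has two distinct eigenvalues. After a shift and a scaling, it satisfies

$$\begin{pmatrix}D_1&B\\B^\top&D_2\end{pmatrix}^2=I,$$

where $D_1,D_2$ are diagonal and $B$ has the zero pattern of $\Sigma$. Then $D_1B+BD_2=0$, and connectivity gives $D_1=-D_2=\tau I$. Thus $BB^\top=(1-\tau^2)I$, so a nonzero multiple of $B$ is orthogonal. Conversely, an orthogonal $B$ gives such a matrix with $D_1=D_2=0$. Hence item 4 follows from the reduction for item 2. □

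REMARK 4.5. Inserting small entries into the zero block of $Q_0$ realizes $\Sigma$ with arbitrarily small feasibility violation, whether or not $\mathcal R(\Sigma)$ is empty. So even for a nearly feasible iterate, it is $\exists\mathbb R$-hard to decide whether a pattern-preserving orthonormalization exists. Also, unless $\exists\mathbb R=\mathrm{NP}$, Fiedler's patterns have no characterization by certificates checkable in polynomial time.

## 5. Conclusion.

Both facts that make the $\ell_{2,1}$ penalty method work fail for the $\ell_1$ norm. No continuous multiplier formula makes PenC exact, and the patterns of orthogonal matrices encode arbitrary real polynomial equations. The unweighted sparse PCA model encodes such equations in its global minimizers. Any local convergence theory for it that gives a uniform rate for descent methods must therefore restrict the instances or the number of components.

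Two questions remain. Theorem 4.2 produces a retract and an open subset of $\mathcal R(\Sigma)$, and we have not shown that the homotopy type of the whole space can be prescribed. We also do not know whether Theorem 3.5 has an analogue for the sparse variable PCA model of [20].
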